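# The Quadratic Price of G-Null Tests in Sequential Trials with Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially randomized trial one can test for a treatment effect, without modelling the covariates, by asking whether the outcome predicts the treatments. We determine how much power such g-null tests can lose, even when their weights are learned from earlier subjects. Suppose that the randomization probabilities are known, that every variable takes finitely many values, and that the covariates recorded after baseline fit in $b\ge1$ bits. For any class of alternatives, if some valid test succeeds with $n$ subjects, then a g-test succeeds with $O(bn^2)$ subjects. This order is attained whenever $n$ is large and $b\ge4\log_2n$. A single binary covariate can already force order $n^{2-\delta}$ for any $\delta>0$, whereas with no covariates after baseline the loss is at most a factor of five. We also obtain the corresponding bound for betting tests of any closed convex hypothesis on a finite sample space, including the hypothesis of no direct effect.

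## 1 INTRODUCTION

Let a trial record, on each of several independent and identically distributed subjects,
$$Z=(L_0,A_1,L_1,\ldots,A_K,L_K,Y).$$
Here $L_0$ contains baseline covariates, $A_k$ is the $k$th treatment, $L_k$ is measured after $A_k$, and $Y$ is the outcome. Overbars denote histories. Treatment $A_k$ is drawn from a known positive law $\pi_k(\cdot\mid\bar L_{k-1},\bar A_{k-1})$. The g-null hypothesis says that $Y$ has the same distribution under every treatment regime. By the G-null theorem of Robins (1986), it holds if and only if
$$A_k\mid Y,\bar L_{k-1},\bar A_{k-1}\ \sim\ \pi_k(\cdot\mid\bar L_{k-1},\bar A_{k-1}),\qquad k=1,\ldots,K.\tag{1}$$

Robins and Wasserman (1997) showed that ordinary regression models for the covariates and the outcome can reject a true g-null hypothesis with probability tending to one; see also McGrath, Young and Hernán (2022). They recommended testing (1) directly. For binary treatments, these *g-tests* use the score
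$$\sum_i\sum_k q_k(Y_i,\bar L_{i,k-1},\bar A_{i,k-1})\,\{A_{ik}-\pi_k(1\mid\bar L_{i,k-1},\bar A_{i,k-1})\},\tag{2}$$
with weights $q_k$ chosen by the analyst. The same scores underlie g-estimation of structural nested models (Robins, 1992; Vansteelandt and Joffe, 2014).

Semiparametric theory identifies the best weights against a given local alternative. In a high dimensional problem the alternative is unknown, and the weights must be learned. It is then natural to ask whether every effect that can be detected at all can be detected, about as quickly, by a g-test.

Say that a test *succeeds* against a class $\mathcal P$ of alternatives if it has level $\alpha=0.05$ under every law satisfying (1) and power at least $0.95$ throughout $\mathcal P$. Let $n(\mathcal P)$ be the least sample size at which some test succeeds. Let $n_g(\mathcal P)$ be the least sample size at which a g-test with learned weights succeeds; Section 2 defines these tests. When all variables are finite valued and $(L_1,\ldots,L_K)$ takes $2^b\ge2$ values, we prove that
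$$n_g(\mathcal P)\le C\,b\,n(\mathcal P)^2$$
for an absolute constant $C$ (Theorem 2). The bound does not depend on the number of treatments, the randomization probabilities, or the number of values of $L_0$ and $Y$. Its order cannot be improved when $b\ge4\log_2n$ (Theorem 3).

Tests that bet on randomized treatments were developed by Duan, Ramdas and Wasserman (2022) and Grünwald, Henzi and Lardy (2024). Ramdas, Ruf, Larsson and Koolen (2022) showed that supermartingale tests are automatically valid under a larger null hypothesis, and that this can destroy their power against dependent alternatives. When both hypotheses are convex, the enlargement costs nothing in error exponents (Brandão, Harrow, Lee and Peres, 2020). Our alternatives are independent samples from an arbitrary, possibly nonconvex, class. The closest result in form is that of Blanc and Valiant (2025), who proved a polynomial equivalence between adaptive and oblivious corruption of a sample.

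### 1.1 An Example

Let the doses $A_1,\ldots,A_K$ be independent standard normal variables. After the last dose we record a side effect $L\in\{-1,1\}$, and then an outcome $Y\in\{0,1\}$. There are no other covariates. Hypothesis (1) says that $Y$ is independent of $\bar A=(A_1,\ldots,A_K)$. It does not mention $L$.

Under the alternative, $(L,Y)$ depends on the doses through the exposure $W=\theta'\bar A$, where $\theta$ is an unknown unit vector. Fix the conditional law of $(L,Y)$ given $W$, and let $\mathcal P_K$ be the resulting class. Write $p(w)=\Pr(Y=1\mid W=w)$ and assume that $\bar p=E\,p(W)$ lies in $(0,1)$.

**Theorem 1** *Suppose that $\gamma=E(LW\mid Y=1)>\sqrt{2/\pi}$. Suppose also that, for an even integer $r\ge2$, the variable $p(W)$ is uncorrelated with $W,\ldots,W^{r-1}$. Then, with positive constants not depending on $K$,*
$$n(\mathcal P_K)\le C K^{1/2},\qquad n_g(\mathcal P_K)\ge cK^{r/(r+1)}.$$
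*For every even $r\ge2$, some conditional law satisfies these assumptions.*

For instance, let $Y=1$ when $|W|>1$, so that both high and low exposures are harmful. Let $\Pr(L=1\mid W)=\operatorname{expit}(3W)$. Then $\gamma\ge\tanh(3/2)>\sqrt{2/\pi}$, and we may take $r=2$. Order $K^{1/2}$ subjects suffice, but every g-test needs at least order $K^{2/3}$.

### 1.2 A Test That Uses the Side Effect

We prove the upper bound now and the lower bound in Section 4.2. Put $\mu=E(YL\bar A)$. Under the null hypothesis, for every unit vector $u$,
$$u'\mu\le E(Y|u'\bar A|)=\sqrt{2/\pi}\;EY .$$
Thus the kernel
$$\kappa(Z_1,Z_2)=Y_1Y_2\,(L_1L_2\,\bar A_1'\bar A_2-2/\pi),$$
in which subscripts index subjects, has mean $|\mu|^2-(2/\pi)(EY)^2\le0$. This holds whatever the law of the side effect. Under the alternative $\theta'\mu=\bar p\gamma$, so the mean is at least $\Delta=\bar p^2(\gamma^2-2/\pi)>0$.

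Under either hypothesis $\bar A$ is standard normal. Hence $|\mu|\le1$, $\operatorname{Var}E(\kappa\mid Z_1)\le4$ and $\operatorname{Var}\kappa\le2K+2$. The average of $\kappa$ over all pairs of $n$ subjects therefore has variance at most
$$\frac{16}{n}+\frac{4K+4}{n(n-1)}.$$
Reject when this average exceeds $\Delta/2$. By Chebyshev's inequality, the test succeeds once $n\ge CK^{1/2}$. A similar statistic is used to test for halfspaces by Balcan, Blais, Blum and Yang (2012).

For the last assertion of the theorem, regress $|w|$ on $1,w,\ldots,w^{r-1}$ over $[-1,1]$, with the normal density as weight. Let $f$ be the residual, extended by zero and multiplied by a positive constant so that $|f|\le1$. Since $|w|$ is not a polynomial, $E\{f(W)|W|\}>0$. Take $p=(1+f)/2$ and $L=\operatorname{sign}W$. Then $\gamma=\sqrt{2/\pi}+E\{f(W)|W|\}$, as required.

**Remark:** The test detects that the side effect tracks the doses too closely for those doses to be standard normal among subjects with $Y=1$. It can do so before the data reveal how their distribution has changed.

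## 2 G-NULL TESTS WITH LEARNED WEIGHTS

Except in the example above, all variables now take finitely many values. Let $\mathcal L$ be the product of the ranges of $L_1,\ldots,L_K$, and put $b=\log_2|\mathcal L|$. Write $X=(L_0,Y)$. Tests $\phi$ may be randomized.

Following Robins and Wasserman (1997), we place the outcome first in the factorization. The set $\mathcal N$ of laws satisfying (1) then consists of all
$$R(z)=R(x)\prod_{k=1}^K\pi_k(a_k\mid\bar\ell_{k-1},\bar a_{k-1})\,R(\ell_k\mid x,\bar\ell_{k-1},\bar a_k),\tag{3}$$
where the factors other than the $\pi_k$ are arbitrary.

Given $N$ subjects, reveal $X_1,\ldots,X_N$ first. Then reveal the remaining variables one subject at a time, in temporal order within each subject. A *score* is a sum
$$S=\sum_{i=1}^N\sum_{k=1}^K\Big\{q_{ik}(A_{ik})-\sum_aq_{ik}(a)\,\pi_k(a\mid\bar L_{i,k-1},\bar A_{i,k-1})\Big\},$$
in which $q_{ik}$ may depend on everything revealed before $A_{ik}$. This extends (2): the weights can use all the outcomes and the complete records of earlier subjects.

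Call a law of the whole sample an *adaptive null* if each $A_{ik}$, given everything revealed before it, has law $\pi_k$.

**Lemma 1:** *For a test $\phi$, the following are equivalent:*

*(i) $\phi\le\alpha+S$ everywhere, for some score $S$;*

*(ii) $E_R\phi\le\alpha$ for every adaptive null $R$.*

**Proof:** The scores form a linear space, and the adaptive nulls are exactly the probability vectors that annihilate it. Linear programming duality gives $\max_RE_R\phi=\min_S\max(\phi-S)$. $\square$

**Definition:** An *adaptive g-test* is a test satisfying (ii). The least sample size at which one succeeds is $n_g(\mathcal P)$. We use the same definition for continuous doses.

This class contains every test that calibrates a score by a martingale inequality. It also contains the following likelihood ratio test. Predict each $A_{ik}$ by a law $t_{ik}$ based on what has been revealed, and reject when
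$$\Lambda=\prod_{i,k}\frac{t_{ik}(A_{ik})}{\pi_k(A_{ik}\mid\bar L_{i,k-1},\bar A_{i,k-1})}\ \ge\ 1/\alpha.\tag{4}$$
Telescoping the product shows that $\Lambda-1$ is a score, so (i) holds.

## 3 G-Tests Lose at Most a Square

**Theorem 2** *There is an absolute constant $C$ with the following property. In every trial with known positive randomization probabilities and finite valued variables, and for every class $\mathcal P$,*
$$n_g(\mathcal P)\le C\,b\,n(\mathcal P)^2\quad\text{if }b\ge1,\qquad n_g(\mathcal P)\le5\,n(\mathcal P)\quad\text{if }b=0.$$

The idea is to put a prior on $\mathcal P$ and follow the predictive law of the next subject. An entropy argument shows that, while this law is near $\mathcal N$, it can seldom change much over the next $n$ subjects. If it is both near $\mathcal N$ and stable, those subjects look like a null sample, and the given test cannot reject. Hence the predictive law is usually far enough from $\mathcal N$ for (4) to grow.

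The use of entropy increments to obtain approximate independence comes from Montanari (2008) and Raghavendra and Tan (2012); see also Brandão and Harrow (2017). We add two devices. Truncating the entropy removes the treatments from the bound, and conditioning on the empirical distribution of $X$ removes $L_0$ and $Y$.

Write $H(P,R)=\sum_z\{\sqrt{P(z)}-\sqrt{R(z)}\}^2$. The following Hellinger estimate, of a standard type, is proved in the Appendix.

**Lemma 2:** *Let $Z_1,\ldots,Z_n$ have joint law $Q$, and let $Q_j$ be the conditional law of $Z_j$ given its predecessors. For a fixed law $R$, put $h=E_Q\sum_jH(Q_j,R)$. Then every test satisfies*
$$E_Q\phi\le e\,E_{R^n}\phi+7h+2\sqrt h .$$

**Proof of Theorem 2:** Assume $n(\mathcal P)<\infty$ and let $n=5n(\mathcal P)$. A majority vote of five independent repetitions gives a test $\phi$ on $n$ subjects with both error probabilities at most $\varepsilon=1/800$.

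Suppose first that $b=0$. Let $a(X_1,\ldots,X_n)$ be the mean of $\phi$ when the $X_i$ are held fixed and the treatments are drawn from the design. The test $\phi\,1\{a\le\alpha\}$ satisfies (ii) of Lemma 1. By (3), each alternative has the same law of $X$ as some null law, so $Ea\le\varepsilon$. The power is therefore at least $1-\varepsilon-\varepsilon/\alpha>0.95$.

Now let $b\ge1$, and set
$$T=32|\mathcal L|,\qquad M=\lceil800\,n^2(1+\ln T)/\varepsilon\rceil,\qquad N=2M.$$
The adaptive g-tests on $N$ subjects form a compact convex set. By the minimax theorem and compactness, it suffices to find, for each finitely supported prior on $\mathcal P$, one such test with average power at least $0.95$. Fix a prior. All probabilities below refer to the resulting mixture law of $Z_1,\ldots,Z_N$.

*Step 1: Predictive laws.* Let $\hat\mu$ be the empirical distribution of $X_1,\ldots,X_N$, and let $\mathcal F_m=\sigma(\hat\mu,Z_1,\ldots,Z_m)$. For $m<N$, let $P_m$ be the law of $Z_{m+1}$ given $\mathcal F_m$.

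Given $\mathcal F_m$, the remaining subjects are exchangeable. So $P_m$ is also the conditional law of $Z_N$, and $P_m(z)$ is a martingale for each $z$. Moreover, the $X$-marginal of $P_m$ is the empirical distribution of $X_{m+1},\ldots,X_N$. For $m\le M$ this is at most $2\hat\mu$.

Factor $P_m$ in the order used in (3), defining conditionals arbitrarily on histories of probability zero. Replacing each treatment factor by $\pi_k$ gives a law $R_m\in\mathcal N$. Put $e_m=H(P_m,R_m)$, and define the $\mathcal F_0$-measurable probability
$$\rho(z)=\frac{\hat\mu(x)}{|\mathcal L|}\prod_k\pi_k(a_k\mid\bar\ell_{k-1},\bar a_{k-1}).$$
Every $P_m$ vanishes where $\rho$ does. Since each covariate factor is at most one,
$$R_m\le2|\mathcal L|\,\rho\qquad(m\le M).\tag{5}$$

*Step 2: A truncated entropy.* Let $\psi(u)=u\ln u$ for $0\le u\le T$, and $\psi(u)=u(1+\ln T)-T$ for $u>T$. This function is convex. Hence
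$$\Psi_m=\sum_{z:\rho(z)>0}\rho(z)\,\psi\{P_m(z)/\rho(z)\}$$
is a submartingale. It is nonnegative by Jensen's inequality, and is at most $1+\ln T$. For $m<M$, put $d_m=E(\Psi_{m+n}\mid\mathcal F_m)-\Psi_m\ge0$. Telescoping gives
$$\sum_{m<M}Ed_m\le n(1+\ln T).\tag{6}$$

For $0<u\le T/4$ and $v\ge0$,
$$\psi(v)-\psi(u)-\psi'(u)(v-u)\ge\tfrac12(\sqrt v-\sqrt u)^2.\tag{7}$$
Indeed, if $v\le T$, the left side is $v\ln(v/u)-v+u\ge(\sqrt v-\sqrt u)^2$. If $v>T$, it is
$$\int_u^T\frac{v-s}{s}\,ds\ \ge\ v\ln4-\frac{3T}4\ \ge\ \frac v2.$$

Fix $m<M$ and $0\le j\le n$, and let $B=\{z:P_m(z)>T\rho(z)/4\}$. We split the sum defining $H(P_{m+j},P_m)$ over $B$ and its complement.

Off $B$, apply (7) with $u=P_m/\rho$ and $v=P_{m+j}/\rho$. Points with $P_m(z)=0$ contribute nothing, since then $P_{m+j}(z)=0$ almost surely. The linear term has conditional mean zero, and on $B$ the left side of (7) is still nonnegative. So the sum over the complement has conditional mean at most $2d_m$.

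On $B$, (5) gives $P_m>4R_m$, whence $P_m(B)\le4e_m$. The sum over $B$ has conditional mean at most $2P_m(B)\le8e_m$.

Combining the two parts and using the triangle inequality for $\sqrt H$, we obtain
$$E\{H(P_{m+j},R_m)\mid\mathcal F_m\}\le18e_m+4d_m.\tag{8}$$

*Step 3: The predictive law is usually far from the null.* Call $m<M$ *good* if
$$E\{\phi(Z_{m+1},\ldots,Z_{m+n})\mid\mathcal F_m\}\ge\tfrac12\quad\text{and}\quad d_m\le\frac1{800n}.$$
Apply Lemma 2 conditionally on $\mathcal F_m$, with $R=R_m$. By (8), $h\le n(18e_m+4d_m)$. If $h\le1/100$, the conditional power is at most $e\varepsilon+0.27<1/2$. Hence every good $m$ satisfies
$$e_m\ge\frac1{3600n}.$$

The first condition for goodness fails with probability at most $2\varepsilon$. By (6), the probability that the second fails, averaged over $m<M$, is at most $\varepsilon$. So, except with probability $6\varepsilon$, at least half of the indices are good, and
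$$\sum_{m<M}e_m\ge\frac M{7200n}\ge\frac1{9\varepsilon}.\tag{9}$$

*Step 4: The g-test.* Let
$$\Lambda=\prod_{m<M}\frac{P_m(Z_{m+1})}{R_m(Z_{m+1})}.$$
Only the treatment factors survive cancellation, so $\Lambda$ has the form (4). Also,
$$E\Big[\{R_m(Z_{m+1})/P_m(Z_{m+1})\}^{1/2}\,\Big|\,\mathcal F_m\Big]=1-e_m/2\le\exp(-e_m/2).\tag{10}$$
Therefore $\Lambda^{-1/2}\exp(\sum_me_m/2)$ has mean at most one. By Markov's inequality, $\Lambda\ge\varepsilon^2\exp(\sum_me_m)$ except with probability $\varepsilon$. With (9), this gives $\Lambda\ge1/\alpha$ with probability at least $1-7\varepsilon>0.95$. $\square$

**Remark:** An adaptive null allows arbitrary dependence among the outcomes, and lets a subject's covariates respond to the treatments of earlier subjects. Theorem 2 thus bounds the cost of making a test robust to these departures from independent sampling. It is an existence theorem: we claim no efficient algorithm and have not optimized $C$.

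## 4 The Square Cannot Be Avoided

In both of our examples, all treatments precede the only covariate measured after baseline. Let $\pi$ be the design law of $\bar A$. Given a prior on $\mathcal P$, let $Q$ be the mixture law of $N$ subjects. Define
$$I_N=N\,E\,\chi^2\{Q(\bar A_N\in\cdot\mid X_N,Z_1,\ldots,Z_{N-1})\,\|\,\pi\},$$
where $\chi^2(\nu\|\pi)=E_\pi(d\nu/d\pi-1)^2$ and $\bar A_N$ is the treatment vector of subject $N$.

**Lemma 3:** *In such a trial, every adaptive g-test satisfies $E_Q\phi\le\alpha+\sqrt{I_N/2}$.*

**Proof:** Factor $Q$ in the order of revelation and replace the treatment factors by the design. The result $R$ is an adaptive null. By the chain rule for Kullback–Leibler divergence,
$$\mathrm{KL}(Q\|R)=\sum_iE\,\mathrm{KL}\{Q(\bar A_i\in\cdot\mid X_1,\ldots,X_N,Z_1,\ldots,Z_{i-1})\,\|\,\pi\}.$$
By convexity, each term can only increase if we condition on the complete records of all the other subjects. Exchangeability and $\mathrm{KL}\le\chi^2$ then give $\mathrm{KL}(Q\|R)\le I_N$. Apply Pinsker's inequality. $\square$

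**Remark:** The lower bounds do not depend on our choice of calibration. In both examples, the law of $X$ is the same under all alternatives. Under $R$, therefore, the pairs $(X_i,\bar A_i)$ following any pilot sample form an ordinary null sample independent of that pilot. So the bound also applies to (2) with weights trained on a pilot sample and any critical value valid for those weights.

Weights trained on all the other subjects also give little shift. Let $S=\sum_iq_i(\bar A_i)$, where $q_i$ has $\pi$-mean zero and may depend on $X_i$ and on all other records. The Cauchy–Schwarz inequality gives $(E_QS)^2\le I_N\,E_Q\sum_i\operatorname{Var}_\pi q_i$.

### 4.1 Sharpness of Theorem 2

**Theorem 3** *There are absolute constants $c>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $b\ge4\log_2n$, there is a trial with finite valued variables, fair binary treatments, a binary outcome and at most $b$ covariate bits after baseline, and a class $\mathcal P$, such that*
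$$n(\mathcal P)\le n,\qquad n_g(\mathcal P)\ge c\,b\,n^2.$$

**Proof of Theorem 3:** Let $K$ be the even member of $\{b+1,b+2\}$. The treatment vector $\bar A$ is uniform on $\mathbb F_2^K$. The baseline covariate is a stratum in $\{1,\ldots,D\}$, with $D$ chosen below. The covariate $L\in\mathbb F_2^{K-2}$ is measured after the last treatment. Equip both vector spaces with nondegenerate alternating bilinear forms, each written $\omega$.

*The alternatives.* For each stratum $j$, choose a nonzero $s_j\in\mathbb F_2^K$ and a linear map $\sigma_j:s_j^\perp\to\mathbb F_2^{K-2}$ that preserves $\omega$. Such maps exist, and have kernel $\{0,s_j\}$, because $s_j^\perp/\{0,s_j\}$ is nondegenerate of dimension $K-2$. The stratum is uniformly distributed. In stratum $j$, set $Y=\omega(s_j,\bar A)$. Set $L=\sigma_j(\bar A)$ if $Y=0$, and $L=0$ otherwise. Let $\mathcal P$ consist of all these laws.

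*A successful test.* Using only the $X_i$, form as many disjoint pairs as possible of subjects who share a stratum and have $Y=0$. A pair with records $(a,\ell)$ and $(a',\ell')$ *passes* if $\omega(a,a')=\omega(\ell,\ell')$. Reject if there are at least eleven pairs and the first eleven pass. Under the alternative, every pair passes.

For the level we use the inner product estimate of Chor and Goldreich (1988). Under a null law, given the $X_i$, the subjects are independent and each $\bar A$ is uniform. Each probability vector for $(\bar A,L)$ thus has Euclidean norm at most $2^{-K/2}$. The matrix with entries $(-1)^{\omega(a,a')+\omega(\ell,\ell')}$ has orthogonal rows and operator norm $2^{K-1}$. Hence the mean of this sign is at most $1/2$, and a pair passes with probability at most $3/4$. The level is at most $(3/4)^{11}<\alpha$.

Under the alternative, a group of $g$ subjects includes at least $g/4$ with $Y=0$, except with probability $e^{-g/8}$. Among $u$ such subjects, the strata are all different with probability at most $\exp\{-u(u-1)/(2D)\}$. Take eleven groups, each of size a large multiple of $\sqrt D$. This shows that $n(\mathcal P)\le C_0\sqrt D$ for an absolute constant $C_0\ge2$. Set $D=\lfloor(n/C_0)^2\rfloor$ and $n_0=\lceil C_0\rceil$. Then $n(\mathcal P)\le n$ and $1\le D\le n^2\le2^{K/2}$.

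*Failure of g-tests.* Choose the $(s_j,\sigma_j)$ independently and uniformly, and let $N\le DK/200$. Drop the stratum index for subject $N$. Its outcome is uniform whatever $s$ is. So its treatment vector, given its outcome $y$ and the other records, has density
$$1+(-1)^yE_{\rm post}(-1)^{\omega(s,a)}$$
with respect to $\pi$, where the expectation is over the posterior given those records. By orthogonality of characters, the $\chi^2$ divergence equals $\sum_s\Pr_{\rm post}(s)^2\le1$.

Let $m$ be the number of other subjects in this stratum. Let $V$ be the span of the treatment vectors of those with $Y=0$. Their covariates are equivalent to the restriction $\sigma|_V$, which is injective exactly when $s\notin V$.

By Witt's extension theorem, the isometry group of $\mathbb F_2^{K-2}$ acts transitively on the injective form-preserving linear maps from $V$. The prior on $\sigma$ is invariant under this group. Thus, for $s\notin V$ consistent with the outcomes, $\sigma|_V$ is uniform on these maps, and its law does not depend on $s$.

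On the event $s\notin V$, the posterior is consequently uniform on the solutions outside $V$ of the $m$ linear equations given by the outcomes. There are at least $2^{K-m}-2^m$ such solutions. If $m\le K/4$, the divergence is at most $2^{1-3K/4}$.

Since $s$ is independent of the treatments, the conditional probability of $s\in V$, given any $m\le K/4$, is also at most $2^{1-3K/4}$. Finally, $m$ is binomial with mean at most $K/200$, so $\Pr(m>K/4)\le(e/50)^{K/4}\le2^{-K}$. Therefore
$$I_N\le5N\,2^{-3K/4}\le K2^{-K/4}/40<0.06.$$
By Lemma 3, no adaptive g-test succeeds. Thus $n_g(\mathcal P)>DK/200\ge cbn^2$. $\square$

### 4.2 One Binary Covariate

**Proof of the lower bound in Theorem 1:** Take $\theta=\eta/\sqrt K$, with $\eta$ uniform on $\{-1,1\}^K$. Let $\theta$ and $\tilde\theta$ be independent draws from the posterior given $N-1$ subjects, and put $\tau=\theta'\tilde\theta$.

The law of $Y_N$ does not depend on $\theta$. Given $Y_N=1$, the predictive density of $\bar A_N$ with respect to $\pi$ is $E_{\rm post}\,p(\theta'a)/\bar p$. Given $Y_N=0$, it is $E_{\rm post}\{1-p(\theta'a)\}/(1-\bar p)$.

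Let $p_j$ be the coefficients of $p$ in the orthonormal Hermite basis. They vanish for $1\le j<r$, and $\sum_{j\ge1}p_j^2\le\bar p(1-\bar p)$. By Mehler's formula, the $\chi^2$ divergence averaged over $Y_N$ is
$$\frac{E_{\rm post}\sum_{j\ge r}p_j^2\tau^j}{\bar p(1-\bar p)}\le E_{\rm post}\,\tau^r.\tag{11}$$

We bound this moment by the Fourier method of Gavinsky, Kempe, Kerenidis, Raz and de Wolf (2008). Let $v$ be the mixture probability of the observed responses $(L_i,Y_i)_{i<N}$ given their doses, and put $t=2+\ln(1/v)$. The posterior density $f$ of $\eta$, relative to the uniform law, is at most $1/v\le e^t$. There are only $4^{N-1}$ response patterns, so $\Pr(v\le4^{-(N-1)}e^{-u})\le e^{-u}$. Hence $Et^r\le C_rN^r$.

Let $f_j$ be the degree $j$ part of the Fourier expansion of $f$, and put $w_j=\|f_j\|_2^2$. The hypercontractive inequality states that $\|g\|_t\le(t-1)^{j/2}\|g\|_2$ for $t\ge2$ and every polynomial $g$ of degree $j$ on the cube (O'Donnell, 2014, Theorem 9.21). Together with Hölder's inequality, it gives
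$$w_j=\langle f,f_j\rangle\le\|f\|_\infty^{1/t}\,\|f_j\|_t\le e\,t^{j/2}\sqrt{w_j}.$$
Thus $w_j\le e^2t^j$.

Expand $\tau^r=K^{-r}(\sum_k\eta_k\tilde\eta_k)^r$. A given set of $j$ indices is the set of indices occurring an odd number of times in at most $r!\,K^{(r-j)/2}$ terms. Only even $j\le r$ occur. Therefore
$$E_{\rm post}\,\tau^r\le r!\,K^{-r}\sum_{j\le r,\ j\text{ even}}K^{(r-j)/2}w_j\le C_r\{K^{-r/2}+(t/K)^r\}.$$
With (11), this yields
$$I_N\le C_r\{NK^{-r/2}+N^{r+1}K^{-r}\}.$$
The right side is less than one when $N\le cK^{r/(r+1)}$ and $c$ is small. Lemma 3 completes the proof. $\square$

**Corollary:** *For every $\delta>0$ and all large $n$, there is a trial with finite valued variables and $b=1$, and a class $\mathcal P$, such that $n(\mathcal P)\le n$ and $n_g(\mathcal P)\ge c_\delta n^{2-\delta}$.*

**Proof:** In Theorem 1, take $r$ with $2/(r+1)\le\delta$. Partition the line into finitely many intervals, and replace each dose by its conditional mean given its interval. Let $\zeta$ be the mean squared rounding error. By Jensen's inequality, the null inequality and the variance bounds of Section 1.2 remain true. The value of $\gamma$ falls by at most $(\zeta/\bar p)^{1/2}$. So the upper bound persists for a fine enough partition, which does not depend on $K$.

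Rounding maps adaptive nulls to adaptive nulls. An adaptive g-test for the rounded trial is therefore one for the original trial, and the lower bound persists. Take $K$ to be a small multiple of $n^2$. $\square$

For $1\le b<4\log_2n$, these results determine the worst case only up to a factor $n^{o(1)}$. We do not know its exact order in that range.

## 5 Direct Effects and Other Convex Hypotheses

The hypothesis of no direct effect is not of the form (1). With two treatments, it says that
$$\sum_\ell P(y\mid a_1,\ell,a_2)\,P(\ell\mid a_1)=\sum_\ell\frac{P(a_1,\ell,a_2,y)}{\pi_1(a_1)\,\pi_2(a_2\mid\ell,a_1)}$$
does not depend on $a_1$ (Robins and Wasserman, 1997, Section 8). When the design is known, these restrictions are linear in $P$. Our argument extends to all hypotheses of this kind.

Let $\mathcal N$ now be any nonempty closed convex set of laws on a finite set $\mathcal Z$, with $|\mathcal Z|\ge2$. Define success and $n(\mathcal P)$ relative to this null. A *capital process* is a sequence of nonnegative functions $\Lambda_m(z_1,\ldots,z_m)$ with $\Lambda_0=1$ and
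$$\sum_zR(z)\,\Lambda_{m+1}(z_1,\ldots,z_m,z)\le\Lambda_m(z_1,\ldots,z_m)\qquad\text{for all }R\in\mathcal N.$$
Infinite values are allowed, with $0\cdot\infty=0$. A *betting test* is a test $\phi\le\alpha\Lambda_N$.

**Theorem 4** *For every such $\mathcal N$ and every class $\mathcal P$ with $n(\mathcal P)<\infty$, some betting test succeeds with at most $C\,n(\mathcal P)^2\log|\mathcal Z|$ subjects, where $C$ is an absolute constant. The examples of Theorem 3 require this order.*

**Proof of Theorem 4:** Capital processes may be capped at $1/\alpha$. So the betting tests form a compact convex set, and it again suffices to treat a finitely supported prior.

Repeat Steps 1–3 of the proof of Theorem 2 with $\mathcal F_m=\sigma(Z_1,\ldots,Z_m)$, with $\rho$ uniform on $\mathcal Z$, and with $T=4|\mathcal Z|$. Let $R_m$ minimize $H(P_m,\cdot)$ over $\mathcal N$. The set $B$ is now empty, so (5) is not needed, and (9) follows as before.

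For Step 4 we use the Hellinger test between convex sets (Le Cam, 1986). Let $a=\sum_z\sqrt{P_mR_m}=1-e_m/2$. Put $g_m=a^{-1}\sqrt{P_m/R_m}$ where both laws are positive, $g_m=\infty$ where $P_m>0=R_m$, and $g_m=0$ where $P_m=0$.

For $R\in\mathcal N$, the function
$$t\mapsto\sum_z\sqrt{P_m\{(1-t)R_m+tR\}},\qquad0\le t\le1,$$
is largest at $t=0$. Its right derivative there is thus nonpositive. It follows that $R$ vanishes where $g_m=\infty$, and that $E_Rg_m\le1$. So the partial products of the $g_m(Z_{m+1})$ form a capital process.

Also $E_{P_m}g_m^{-1}=a^2$, whence $E_{P_m}g_m^{-1/2}\le1-e_m/2$. This replaces (10), and the rest of Step 4 is unchanged.

In the examples of Theorem 3, $|\mathcal Z|\le2^{3K}$. Under an adaptive null, the law of each subject given the earlier subjects satisfies (1). Hence every betting test is an adaptive g-test, and the lower bound of Theorem 3 applies. $\square$

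## Appendix 1: Proof of Lemma 2

Let $w_j=\{R(Z_j)/Q_j(Z_j)\}^{1/2}-1$ and $\xi=\prod_j(1+w_j)^2$. Given the past, $w_j$ has mean $-H(Q_j,R)/2$ and second moment at most $H(Q_j,R)$. Hence
$$E\sum_jw_j^2\le h,\qquad E\Big|\sum_jw_j\Big|\le\sqrt h+h/2.$$
The probability that some $w_j<-1/2$ is at most $4h$. For $w\ge-1/2$ we have $\ln(1+w)\ge w-w^2$. So, if all $w_j\ge-1/2$, the event $\xi<1/e$ implies $\sum_j(w_j-w_j^2)<-1/2$. By Markov's inequality this has probability at most $2\sqrt h+3h$. Therefore
$$E_Q\phi\le e\,E_Q(\xi\phi)+Q(\xi<1/e)\le e\,E_{R^n}\phi+7h+2\sqrt h.\qquad\square$$
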